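# How Deep Must a GNN Be on a Noisy Graph? A Phase Transition in Weisfeiler-Lehman Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

To reach its full expressive power on a graph, a message passing Graph Neural Network (GNN) needs as many layers as the Weisfeiler-Lehman (1-WL) test needs rounds. This number can be $n-1$, yet shallow stacks are commonly recommended for small-world networks. We ask how much randomness justifies that advice. Take an arbitrary graph and flip each pair of nodes with probability $\lambda/n$. We prove that the worst-case number of rounds is $\Theta(n)$ when $\lambda$ is below one absolute constant, and $\Theta(1+\log n/\lambda)$ when $\lambda$ is above another. The upper bound holds simultaneously for all node features. The transition is also computational. Above it, circuits of polynomial size and polylogarithmic depth compute the 1-WL partition and decide isomorphism with any other graph. Below it, no such circuits compute the partition, unless they can solve every problem in P.

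## 1 Introduction

Message passing GNNs are bounded by the 1-WL test layer by layer, and injective layers attain the bound [15, 21]. The number of rounds that 1-WL needs to stabilize is therefore the depth at which propagation stops separating nodes. It can be as large as $n-1$ [11], although it is bounded on almost all graphs [4].

A recent paper [1] bases an architecture on the belief that this number is small in practice. It places a short stack of untrained injective layers before a deep node-wise network. From calculations on trees and grids, it recommends $O(\log n)$ or $O(\sqrt n)$ propagation layers for small-world networks, and it suggests the diameter as a guide. The design loses no expressive power only if the short stack is long enough.

A small-world network is a structured graph with some random edges [16]. A guarantee should thus let the structure be arbitrary and rely only on the randomness, as in smoothed analysis [18]. Let $T^*(n,\lambda)$ be the largest median number of 1-WL rounds, over all $n$-node base graphs, after each pair is flipped with probability $\lambda/n$. We prove that there are absolute constants $0<\lambda_-<\lambda_+$ with

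$$
T^*(n,\lambda)=\begin{cases}\Theta(n), & 0\le\lambda\le\lambda_-,\\[2pt] \Theta\!\left(1+\dfrac{\log n}{\lambda}\right), & \lambda_+\le\lambda\le n/2.\end{cases}\tag{1}
$$

The diameter has no such transition. Adding random edges at any constant rate $\lambda>0$ makes the diameter of a connected graph $O(\log n)$ [12].

Our contributions are these:

- **Optimal Depth above the Transition.** A large constant number of random flips per node reduces the depth of every graph to $O(\log n)$. A logarithmic number reduces it to a constant. The features may be chosen after the noise.
- **Linear Depth below the Transition.** Some sparse graphs of diameter three still need $\Omega(n)$ rounds after a small linear number of random edges is flipped or added.
- **Lossless Decoupling.** Above the transition, a short injective stack and one readout determine the output of every message passing GNN, whatever its depth.
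- **A Computational Transition.** Above the transition, 1-WL breaks the graph into pieces of logarithmic size, which makes smoothed graph isomorphism efficiently parallelizable. Below it, computing the 1-WL partition remains P-hard.

The results are asymptotic. Our constants $\lambda_-$ and $\lambda_+$ are very far apart, and we do not determine what happens between them.

## 2 Related Work

**Expressivity and Depth.** Injective message passing is studied in [1, 2, 15, 21]. Kiefer and McKay [11] determined the worst-case number of 1-WL rounds. Grohe [10] proved that 1-WL equivalence is P-complete. Both results concern exactly specified graphs.

**Random and Smoothed Graphs.** The behavior of 1-WL on Erdős–Rényi graphs is analyzed in [3, 4, 8, 19]. Gaudio, Rácz and Sridhar [8] showed that depth three identifies all nodes of a perturbed graph. They require $\log^2 n\ll\lambda\ll n/\log^3 n$ and a base graph whose 2-neighborhoods have size $n^{1-\Omega(1)}$. They asked about weaker noise, more general base graphs and larger constant depth.

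The closest work is by Anastos, Kwan and Moore [3], who allow every base graph. They prove that 1-WL eventually separates all nodes when $\lambda\ge(1+\varepsilon)\log n$. For $\lambda\ge100$ they give a polynomial-time canonical labeling that uses 2-WL. Neither theorem states a bound on the number of rounds. They show that 1-WL alone leaves only small pieces when $\lambda\ge100\log\log n$, and report that they could not prove this for constant $\lambda$ [3, §1.3.7]. Our Theorem 4 proves it for large constant $\lambda$.

**Borrowed Techniques.** Proposition 1 is a round-optimal counterpart of the result in [3] that nodes in the 3-core of the noise receive unique colors. It follows their plan of growing the set of nodes that two roots see differently and then applying a Littlewood–Offord inequality. Signatures built from degree residues appear in [8]. Our lower bound uses parity gadgets from Cai, Fürer and Immerman [5], made one-directional as in [10]. It suppresses errors with expanders, following von Neumann [20] and Pippenger [17].

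## 3 Preliminaries

Graphs are simple and have node set $V=[n]$, neighborhoods $\mathcal N(v)$ and adjacency matrix $A$. Logarithms are natural and implied constants are absolute. We write *whp* for probability $1-o(1)$, uniformly in all other parameters. The symbol $\triangle$ denotes symmetric difference, and $\mathbb G(n,p)$ is the Erdős–Rényi graph.

**Graph Neural Networks.** Given features $x_v$, a message passing GNN sets $h_v^{(0)}=x_v$ and computes

$$h_v^{(t)}=f_t\big(h_v^{(t-1)},\{\!\{h_u^{(t-1)}:u\in\mathcal N(v)\}\!\}\big)$$

with arbitrary functions $f_t$.

**Weisfeiler-Lehman Test.** The 1-WL colors are $c_v^{(0)}=x_v$ and

$$c_v^{(t)}=\big(c_v^{(t-1)},\{\!\{c_u^{(t-1)}:u\in\mathcal N(v)\}\!\}\big).$$

The color $c_v^{(t)}$ determines $h_v^{(t)}$, and the converse holds for injective layers.

Let $\tau(u,v)$ be the first $t$ with $c_u^{(t)}\ne c_v^{(t)}$, or $\infty$ if there is none. The *depth* $T(G,x)$ is the largest finite value of $\tau$, or zero if there is none. Features are constant unless we mention them, and we then write $T(G)$. The final partition is called *stable*. Two nodes in one stable class have equally many neighbors in every stable class.

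**Noise Model.** A random graph is *$\lambda$-noisy* if its pairs are independent and every node lies in at least $n/2$ pairs with edge probability in $[\lambda/n,\,1-\lambda/n]$. For $\lambda\le n/2$, this includes:

- $G_0\triangle\mathbb G(n,\lambda/n)$ for every graph $G_0$;
- the small-world graph $G_0\cup\mathbb G(n,\lambda/n)$, if $G_0$ has maximum degree at most $n/2-1$;
- every stochastic block model with edge probabilities in that interval.

## 4 Enough Noise Makes Every Graph Shallow

The proof has two steps. We first find nodes that quickly receive unique colors. We then show that these nodes confine every remaining chain of refinements to a small set. Both propositions are proved in Appendix B.

Let $G$ be $\lambda$-noisy, with $\lambda$ at least a large absolute constant. A $\lambda$-noisy graph is also $\lambda'$-noisy for $\lambda'\le\lambda$. We may therefore replace $\lambda$ by the largest power of two not exceeding $\min(\lambda,\log n)$. This changes $1+\log n/\lambda$ by at most a constant factor. Put

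$$p=\lambda/n,\qquad D=\lceil\log n/\lambda\rceil .$$

Let $p_e$ be the edge probability of the pair $e$, and let $\Gamma=\{e:p\le p_e\le1-p\}$. We generate $G$ in three stages.

1. Draw a graph $G_0$ with edge probabilities $(p_e-p)/(1-2p)$ on $\Gamma$ and $p_e$ elsewhere.
2. *Mark* each pair of $\Gamma$ independently with probability $2p$.
3. Decide each marked pair by a fair coin, and copy all other pairs from $G_0$.

We condition on $G_0$ throughout. The *noise graph* $R=G\triangle G_0$ then contains each pair of $\Gamma$ independently with probability $p$.

### 4.1 Unique Colors from Noise

Call a node *weak* if it belongs to a set that is connected in $R$, has fewer than $128D$ nodes, and is left by at most four edges of $R$. Every other node is an *anchor*.

**Proposition 1.** *Whp, after $144D+2$ rounds, no anchor shares its color with another node.*

To compare $u$ with $v$, we follow the vectors $A^j(e_u-e_v)$. Their supports spread along $R$ with at most four exceptions, so they become large when $u$ is an anchor. A vector with large support is unlikely to sum to zero on every color class.

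### 4.2 Confining the Remaining Refinement

For constant $\lambda$, a constant fraction of the nodes is weak. These nodes may never receive unique colors, and the base graph can connect them arbitrarily.

Call a set $S$ of weak nodes *closed* if, for all $a,b\in S$, the set $\mathcal N(a)\triangle\mathcal N(b)$ either contains an anchor or is contained in $S$.

**Proposition 2.** *Whp, every two weak nodes lie in a closed set of fewer than $768D$ nodes.*

We build the set by examining nodes that distinguish two of its members not yet told apart by an examined anchor. An examined weak node joins the set. An examined anchor typically splits a class of the set, and there are fewer splits than members. A long exploration must therefore find weak nodes about half of the time, which is very unlikely. No bound on the degrees is needed.

### 4.3 The Depth Bound

**Theorem 1.** *There is an absolute constant $\lambda_+$ with the following property. If $G$ is $\lambda$-noisy and $\lambda\ge\lambda_+$, then whp*

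$$T(G,x)=O\!\left(1+\frac{\log n}{\lambda}\right)\quad\text{simultaneously for all features }x.$$

*Proof.* Assume the conclusions of Propositions 1 and 2, and put $t_0=144D+2$. Features only refine the partition in each round. So for every $x$, anchors have unique colors from round $t_0$ on.

Suppose that $t_0+2\le\tau(u,v)<\infty$. Then $u$ and $v$ are weak, so they lie in a closed set $S$ with $|S|<768D$. Consider any $a,b\in S$ with $t_0+2\le t=\tau(a,b)<\infty$. An anchor adjacent to exactly one of them would separate them by round $t_0+1$. Hence both $\mathcal N(a)\setminus\mathcal N(b)$ and $\mathcal N(b)\setminus\mathcal N(a)$ lie in $S$.

These two sets have equal multisets of colors in round $t-2$ and different multisets in round $t-1$. Match them by a bijection that preserves the colors of round $t-2$. Some matched pair $a',b'\in S$ then has $\tau(a',b')=t-1$.

By descent from $(u,v)$, the partition of $S$ is strictly refined in each of the rounds $t_0+1,\dots,\tau(u,v)$. It can be refined at most $|S|-1$ times. Thus $\tau(u,v)\le t_0+|S|\le914D$. ∎

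**Remark 1.** For fixed $\varepsilon>0$ and $(1+\varepsilon)\log n\le\lambda\le n/2$, the stable partition of $G_0\triangle\mathbb G(n,\lambda/n)$ is whp discrete for every $G_0$ [3, Theorem 1.2]. By Theorem 1, it is reached in a bounded number of rounds. This answers the questions of [8] on weaker noise and general base graphs, for edge flips and with an absolute constant in place of depth three.

## 5 Small Noise Leaves Linear Depth

A random edge breaks symmetry near its endpoints and starts a new wave of refinement. To keep the depth large, a graph must absorb linearly many such waves while letting one intended wave pass. The proofs for this section are in Appendix C.

### 5.1 Gate Networks inside a Perturbed Graph

A *gate network* is an acyclic system of gates. Each gate is either a *source* or has a list of at most two *terms*. A term is a nonempty set of at most 256 gates, called inputs. Each gate occurs in at most 256 terms.

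Given a set $\Phi_0$ of gates, define

$$\Phi_{t+1}=\Phi_t\cup\{i:\text{some term of }i\text{ is contained in }\Phi_t\}.$$

A gate is *true* if this process reaches it when $\Phi_0$ is the set of sources.

**Proposition 3.** *There is a constant $\kappa\ge1$ such that, for every gate network with $N$ gates and every $n\ge\kappa N$, one can construct:*

- *an $n$-node graph $G_0$ with $O(n)$ edges and diameter at most three;*
- *a two-node set $X_i$ for each gate $i$;*
- *an assignment of at most $\kappa$ gates to each pair of nodes.*

*They have the following properties. Let $\lambda\le1/\kappa$, let $R\sim\mathbb G(n,\lambda/n)$, and let $G$ satisfy $G\triangle G_0\subseteq R$. Call a gate faulty if it is assigned to an edge of $R$.*

*(a) Whp, 1-WL on $G$ eventually separates the nodes of $X_i$ for every true gate $i$.*

*(b) Let $\Phi_0$ consist of the sources and the faulty gates. If $i\notin\Phi_t$, the nodes of $X_i$ have equal colors in round $t$.*

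*(c) A fixed set of $w$ gates contains more than $w/8$ faulty gates with probability at most $\kappa\lambda/w$.*

Thus noise can make a gate fire early, but whp it prevents no true gate from firing.

### 5.2 Depth That Survives Faults

A chain of expander layers of width $\Theta(\log n)$ tolerates the faults, but its length is only $O(n/\log n)$. We remove this loss by using layers of many widths. Most layers are narrow, and rare wide layers carry the signal around damaged regions.

**Theorem 2.** *There is an absolute constant $\lambda_->0$ such that, for all large $n$, some $n$-node graph $G_0$ with $O(n)$ edges and diameter at most three has the following property. For every $\lambda\le\lambda_-$, both $G_0\triangle\mathbb G(n,\lambda/n)$ and $G_0\cup\mathbb G(n,\lambda/n)$ whp have depth $\Omega(n)$.*

Adding a lower bound from disjoint paths gives the full statement.

**Theorem 3.** *The smoothed depth $T^*(n,\lambda)$ satisfies (1).*

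## 6 Consequences: Decoupling and Parallel Computation

The proofs for this section are in Appendix D.

### 6.1 Decoupled GNNs

**Corollary 1.** *Let $G$ be $\lambda$-noisy with $\lambda\ge\lambda_+$, and let $L=O(1+\log n/\lambda)$ exceed the bound of Theorem 1. For every message passing GNN, of any depth, there is a function $\Psi$ such that whp, for all features and all nodes $v$, the output at $v$ equals*

$$\Psi\big(c_v^{(L)},\{\!\{c_u^{(L)}:u\in V\}\!\}\big).$$

*Moreover, whp, every graph that 1-WL distinguishes from $G$ is distinguished within $L$ rounds.*

Injective embeddings can replace the colors here. So the decoupling proposed in [1], with one readout added, loses no expressive power above the transition. The corollary does not bound the cost of representing or learning $\Psi$. Below the transition, Theorem 2 rules out every sublinear choice of depth.

### 6.2 What Remains after Refinement

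The *disparity graph* of [3] records the structure left unexplained by the stable partition. To obtain it, consider each pair of stable classes, not necessarily distinct. Complement the edges between them if at least half of the possible edges are present.

**Theorem 4.** *If $G$ is $\lambda$-noisy with $\lambda\ge\lambda_+$, then whp every component of its disparity graph has $O(1+\log n/\lambda)$ nodes.*

### 6.3 Beyond Message Passing

By *NC circuits* we mean a family of Boolean circuits of polynomial size and polylogarithmic depth, not necessarily uniform.

**Theorem 5.** *(a) There are NC circuits that, whp for any $\lambda$-noisy $G$ with $\lambda\ge\lambda_+$, compute the stable partition of $G$ and decide for every graph $G'$ whether $G\cong G'$.*

*(b) Let $\lambda\le\lambda_-$. Suppose that NC circuits compute the stable partition of $G_0\triangle\mathbb G(n,\lambda/n)$ with probability at least $3/4$ for every $G_0$. Then every problem in P has NC circuits.*

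Part (b) applies to any architecture that NC circuits can evaluate, including those that use rewiring or global attention.

## 7 Conclusion

The depth that message passing needs in the worst case falls from linear to logarithmic as the noise per node crosses a range of constants. Above that range, shallow propagation is justified for every base graph and all features. Below it, neither a small diameter nor linearly many random shortcuts suffice. It remains open whether there is a single critical constant. Our slow graphs use hubs, so the case of bounded-degree base graphs also remains open for small $\lambda$.

## A Useful Mathematical Results

We use five known facts. The last two are needed only for Theorem 5.

- **Chernoff.** A sum of independent indicators with mean at least $\mu$ is at most $\mu/2$ with probability at most $e^{-\mu/8}$.
- **Erdős–Littlewood–Offord [7].** For nonzero reals $a_1,\dots,a_m$ and independent fair bits $\xi_i$, the sum $\sum a_i\xi_i$ takes any given value with probability at most $m^{-1/2}$.
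- **Efron–Stein [6].** If a function of $m$ independent Bernoulli($p$) variables changes by at most $a$ when one variable changes, its variance is at most $mpa^2$.
- **Small graph isomorphism** ([13, Theorem 3.1]; see also [14]). Isomorphism of graphs with $O(\log n)$ nodes is decidable by circuits of size $\mathrm{poly}(n)$ and depth $\mathrm{polylog}(n)$.
- **Circuit value [9].** Evaluating monotone circuits with fan-in two and fan-out at most two is P-complete under NC reductions.

**Lemma 1.** *If $M\ge4$ and $m\ge M^3/2$, then $\mathrm{Bin}(m,1/2)$ takes each residue modulo $M$ with probability at least $1/(2M)$.*

*Proof.* Each nontrivial Fourier coefficient has modulus at most $\cos(\pi/M)^m\le e^{-m\pi^2/(2M^2)}\le e^{-2M}$. Fourier inversion gives probability at least $(1-Me^{-2M})/M$. ∎

**Lemma 2.** *Let $w'/w\in\{1/2,1,2\}$. There is a bipartite graph with $w$ left nodes, $w'$ right nodes and all degrees in $[1,128]$, in which every set of at least $w/4$ left nodes has at least $7w'/8$ neighbors.*

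*Proof.* Let $W=\max(w,w')$, and take 64 independent uniform perfect matchings between two sets of size $W$. Fix a left set of size at least $W/4$ and a right set of size at least $W/8$. They have no edge between them with probability at most $(3/4)^{8W}$. Since $4^W(3/4)^{8W}<1$, some outcome joins all such pairs of sets. If $w\ne w'$, merge nodes in pairs on the appropriate side. ∎

## B Missing Proofs for Section 4

Write $\lambda=2^K$, $s=\lambda^{4D}$ and $r=144D$. We have $\lambda^D\ge\lambda D$ and $D\le2\log n/\lambda$. Since $\lambda$ is large, it follows that

$$\lambda^4\le\log^4n\le s\le n^{0.01},\qquad r+1\le s .$$

To *expose* a pair is to reveal its mark and its coin.

### B.1 Large Supports Are Detected in Two Rounds

**Lemma 3.** *Let $|S|\le s^2$, and let $y\in\mathbb R^V$ have at least $s$ nonzero coordinates outside $S$. Condition on any outcome of the pairs meeting $S$. The probability that $y$ sums to zero on every color class of round two is at most $n^{-3}$.*

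*Proof.* Put $M=3K+1$ and $\ell=M^3$, so that $\ell\le\lambda/4$. A node has *type* $i\in[K]$ if its degree is $2i-2$ or $2i-1$ modulo $M$. For the remaining residues $2K,\dots,3K$, it has type 0.

Define $\phi(v)\in\mathbb F_2^K$ by letting $\phi_i(v)$ be the parity of the number of neighbors of type $i$. This is a function of $c_v^{(2)}$. It suffices to bound the probability that $y$ sums to zero on every level set of $\phi$.

*Step 1: disjoint marked trees.* Fix a set $B\subseteq V\setminus S$ of $s$ nodes on which $y$ is nonzero. Declare $S\cup B$ used. To *expand* a used node, reveal the marks on its pairs to all unused nodes. If at least $\ell$ are marked, make the first $\ell$ endpoints its children and declare them used. Otherwise the expansion fails. For each $w\in B$ in turn, expand $w$ and then its children.

No pair is examined twice, and at most $s^2+s(1+\ell+\ell^2)\le n/4$ nodes are ever used. Each expansion therefore examines at least $n/4$ fresh pairs of $\Gamma$. It fails with conditional probability at most $e^{-\lambda/16}$. So, given the past, each $w$ becomes the root of a complete $\ell$-ary tree of depth two with probability at least $1/2$. These trees are node-disjoint.

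*Step 2: switches.* Reveal all marks, and all coins except those on the edges of the complete trees. The degrees in one tree now depend only on that tree's coins. Call a tree with root $w$ *good* if both of the following hold.

1. For each $i\in[K]$, some child has degree $2i-2$ modulo $M$ when its pair with $w$ is not counted. Let $z_i$ be the first such child.
2. The degree of $w$, not counting the pairs $wz_1,\dots,wz_K$, is $2K$ modulo $M$.

The first condition depends only on the coins below the children. By Lemma 1, it has probability at least $1-K(1-1/(2M))^\ell\ge1/2$. Given those coins, the other $\ell-K$ coins at $w$ give the second condition with probability at least $1/(2M)$. The trees are thus good independently, each with probability at least $1/(4M)$.

Call the pairs $wz_i$ of good trees *switches*, and reveal every other coin. Identifying the switches did not use their coins, so these remain independent and fair.

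All types are now determined: each $z_i$ has type $i$, each good root has type 0, and no other degree depends on a switch. Changing the switch $wz_i$ changes $\phi_i(w)$. It does not change $\phi(z_i)$, because $w$ has type 0. Hence the vectors $\phi(w)$ of good roots are independent and uniform, and $\phi$ is fixed at every other node.

*Step 3: independent equations.* Reveal $\phi_2,\dots,\phi_K$ at all good roots. For each of the $\lambda/2$ vectors $\gamma\in\mathbb F_2^{K-1}$, let $B_\gamma$ be the set of good roots with $(\phi_2,\dots,\phi_K)=\gamma$.

Over the randomness of all three steps, $|B_\gamma|$ stochastically dominates $\mathrm{Bin}(s,1/(4M\lambda))$. This has mean at least $2\sqrt s$. So every $B_\gamma$ has size at least $\sqrt s$, except with probability $\lambda e^{-\sqrt s/4}\le n^{-4}$.

The sum of $y$ over $\{\phi=(1,\gamma)\}$ is a known constant plus $\sum_{w\in B_\gamma}y(w)\phi_1(w)$. These sums are independent for different $\gamma$. By Erdős–Littlewood–Offord, they all vanish with probability at most

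$$(s^{-1/4})^{\lambda/2}=\lambda^{-\lambda D/2}\le n^{-(\log\lambda)/2}\le n^{-4}.$$

The two error terms sum to at most $n^{-3}$. ∎

### B.2 Anchors Receive Unique Colors

**Lemma 4.** *Whp, for every anchor $u$ and every set $E$ of at most four edges, the ball of radius $r$ around $u$ in $R-E$ has more than $s^2$ nodes.*

*Proof.* Fix a set $Z$ of size $z\le s^2$. Its number of outside $R$-neighbors is a sum of independent indicators and is independent of $R[Z]$. The mean is at least $(1-pz)\,pz\,(n/2-z)\ge\lambda z/4$.

The expected number of connected sets of size $z$ is at most $\binom nz z^{z-2}p^{z-1}\le n(e\lambda)^z$. So the probability that some connected set with $128D\le z\le s^2$ has at most $\lambda z/8$ outside neighbors is at most

$$\sum_{z\ge128D}n\big(e\lambda e^{-\lambda/32}\big)^z\le2ne^{-2\lambda D}\le 2/n.$$

Assume that there is no such set, and let $Z_j$ be the ball of radius $j$ around $u$ in $R-E$. While $|Z_j|<128D$, the ball must grow, since otherwise it would show that $u$ is weak. Thus $|Z_{128D}|\ge128D$. From then on, while $|Z_j|\le s^2$, we have

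$$|Z_{j+1}|\ge(1+\lambda/8)|Z_j|-4>\sqrt\lambda\,|Z_j|.$$

After $16D$ more steps, the size exceeds $\lambda^{8D}=s^2$. ∎

*Proof of Proposition 1.* Whp, the conclusion of Lemma 4 holds and $R$ has maximum degree at most $\log^2n$. Call this event $\mathcal E$. Fix $u\ne v$. It suffices to show that, with probability $o(n^{-2})$, the event $\mathcal E$ holds while $u$ is an anchor and $c_u^{(r+2)}=c_v^{(r+2)}$.

Define

$$y_j=A^j(e_u-e_v),\qquad S_j=\bigcup_{i\le j}\operatorname{supp}y_i,\qquad F_j=S_j\setminus S_{j-1},$$

with $S_{-1}=\emptyset$. In step $j=0,1,\dots$, expose the remaining pairs meeting $F_j$, one at a time. Before step $j$, exactly the pairs meeting $S_{j-1}$ have been exposed. They determine $y_0,\dots,y_j$. Let $J$ be the first $j$ with $|F_j|\ge s$, or $\infty$ if there is none. Stop before step $\min(J,r)$.

*Case $J\le r$.* For a color class $Y$ of round two, $(A^J\mathbf 1_Y)(w)$ is a function of $c_w^{(J+2)}$. So $c_u^{(r+2)}=c_v^{(r+2)}$ implies $\langle y_J,\mathbf 1_Y\rangle=0$ for every $Y$. Since $|S_{J-1}|\le rs\le s^2$, Lemma 3 bounds the conditional probability of this by $n^{-3}$.

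*Case $J>r$.* In step $j$, every $w\notin S_j$ satisfies

$$y_{j+1}(w)=\tilde y(w)+\sum_{z\in F_j:\ zw\in R}\pm y_j(z).$$

Here $\tilde y(w)$ is the value that results if $R$ has no edge from $F_j$ to $w$. It is known before the step. Each summand is nonzero.

Call a pair $zw$ with $z\in F_j$ and $w\notin S_j$ *risky* if, just before its exposure, either $\tilde y(w)\ne0$ or an $R$-edge from $F_j$ to $w$ has already been found. Call it *lost* if $zw\in R$ and $w\notin S_{j+1}$.

Suppose that $w$ receives $m\ge1$ lost edges in one step. If $m=1$, then $\tilde y(w)\ne0$ and the edge is risky. If $m\ge2$, all but possibly the first are risky. So there are at most twice as many lost edges as risky pairs in $R$.

Now suppose that $\mathcal E$ holds and $J>r$. In each step, at most $s\log^2n$ nodes receive an $R$-edge from $F_j$. Every other $w\notin S_j$ with $\tilde y(w)\ne0$ belongs to $F_{j+1}$, which has fewer than $s$ nodes. The total number of risky pairs is then at most $rs^2(\log^2n+1)\le s^4$.

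Given the past, each risky pair lies in $R$ with probability at most $p$. So three of the first $s^4$ risky pairs lie in $R$ with probability at most $(s^4p)^3=o(n^{-2})$.

Outside that event, the set $E$ of lost edges has size at most four. By induction on $j\le r$, the set $S_j$ contains the ball of radius $j$ around $u$ in $R-E$. But $|S_r|<(r+1)s\le s^2$. By Lemma 4, $u$ is not an anchor. ∎

### B.3 Small Closed Sets

Put $k=768D$ and $\theta=e^{-\lambda/64}$.

**Lemma 5.** *Let $S\ne\emptyset$ and $Q$ be fixed disjoint sets with $|S\cup Q|\le k$. Let $F$ be a fixed set of pairs inside $S\cup Q$. The probability that all nodes of $S$ are weak, all nodes of $Q$ are anchors, and $F\subseteq R$ is at most $p^{|F|}\theta^{|S|}$.*

*Proof.* Put $t=|S|$. On this event, choose for each node of $S$ a set that witnesses its weakness. Let $Z$ be their union, of size $t+z\le128Dk$. All nodes of $Z$ are weak, so $Z\cap Q=\emptyset$. At most $4t$ edges of $R$ leave $Z$.

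Give each node of $Z\setminus S$ a parent on a shortest path to $S$ in $R[Z]$. This selects $z$ distinct edges, none of which lies in $F$. The number of choices for $Z$ and the parents is at most $\binom nz(t+z)^z\le n^ze^{t+z}$.

At least $(t+z)n/4$ pairs of $\Gamma$ join $Z$ to $V\setminus(Z\cup Q)$. They are distinct from the parent edges and from $F$. By Chernoff, the probability that at most $4t\le\lambda(t+z)/8$ of them lie in $R$ is at most $e^{-\lambda(t+z)/32}$. The required probability is therefore at most

$$p^{|F|}e^{(1-\lambda/32)t}\sum_{z\ge0}\big(\lambda e^{1-\lambda/32}\big)^z\le p^{|F|}\theta^t.\qquad∎$$

*Proof of Proposition 2.* Fix $u\ne v$. If both are weak, grow a list of nodes that starts with $u,v$. At any time, let $S$ be the listed weak nodes and $Q$ the listed anchors. For $a,b\in S$, write $a\equiv b$ if they have the same $G$-neighbors in $Q$. Repeatedly apply the first available rule.

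1. If a node of $S$ has an unlisted weak $R$-neighbor, take the earliest listed such node as the *parent*. Append its smallest such neighbor.
2. If an unlisted node is adjacent in $G_0$ to exactly one of two equivalent nodes of $S$, append the smallest such node.

*If neither rule applies, then $S$ is closed.* Let $a,b\in S$, and suppose that $\mathcal N(a)\triangle\mathcal N(b)$ contains no anchor. Then $a\equiv b$, and every $w$ in that set is weak. If $w$ were unlisted, it would have no $R$-edge to $a$ or $b$, because Rule 1 does not apply. Rule 2 would then apply to $w$. Hence $w\in S$.

It remains to show that the list reaches length $k$ with probability at most $2n^{-3}$. Stop it at that length. Its *record* consists of:

- whether each position holds a weak node or an anchor (at most $2^k$ choices);
- which rule filled each position (at most $2^k$ choices);
- the parent positions of the $j$ nodes added by Rule 1, which form a nondecreasing sequence (at most $4^k$ choices);
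- the names of those $j$ nodes (at most $n^j$ choices);
- the set $E'$ of $R$-edges among listed nodes other than the $j$ parent edges, written as pairs of positions.

The record determines the list. Indeed, the node chosen by Rule 2 depends only on $G_0$, the earlier nodes, their statuses, and the $R$-edges among them.

The number of $\equiv$-classes never decreases and is at most $|S|$. Each anchor is added by Rule 2. It either increases this number or has an $R$-edge to an earlier weak node, and such an edge belongs to $E'$. Hence $|Q|\le|S|+|E'|$, which gives $|S|\ge(k-|E'|)/2$.

By Lemma 5, a given record occurs with probability at most $p^{j+|E'|}\theta^{(k-|E'|)/2}$. Summing over records gives at most

$$16^k\lambda^k\theta^{k/2}\big(1+p\theta^{-1/2}\big)^{k^2}\le2\big(16\lambda e^{-\lambda/128}\big)^k\le2e^{-\lambda k/256}\le2n^{-3}.$$

Here we used $\theta^{-1/2}\le n^{1/128}$ and $k=O(\log n)$. A union bound over $u,v$ completes the proof. ∎

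## C Missing Proofs for Section 5

### C.1 Embedding a Gate Network

We prove Proposition 3.

**Cells.** Each gate $i$ has two *cells* $X_i$ and $X_i'$, each a copy of $\mathbb F_2$. For each term $I$ of $i$, it also has a cell $Y_{i,I}=\mathbb F_2^I\times\mathbb F_2^I$. For a node $(\alpha,\beta)$ of this cell, put $\sigma=\sum_{j\in I}(\alpha_j+\beta_j)$. Join this node:

- to $\alpha_j\in X_j$ and $\beta_j\in X_j'$, for each $j\in I$;
- to $\sigma\in X_i$ and $\sigma\in X_i'$.

Call two cells *linked* if there are edges between them. The graph between linked cells is biregular. Cell sizes and the number of links per cell are bounded.

**Hubs.** For an integer $b=\Theta(n^{1/4})$, add a clique of $5b$ hubs indexed by $[5]\times\mathbb Z_b$. A *codeword* is a vector in $\mathbb Z_b^5$ with coordinate sum zero. Give distinct codewords to all cells of non-source gates and to all individual nodes of source gates. Join a node with codeword $a$ to the hubs $(1,a_1),\dots,(5,a_5)$.

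Each hub now has degree at most $C_0b^3$, for a constant integer $C_0$. Attach leaves so that the $j$-th hub has degree $C_0b^3+jb^2$. This uses $O(b^4)$ nodes in total. Choose the constant in $b$ so that the total is at most $n$, and attach all remaining nodes as leaves to the last hub. For large $\kappa$, there are enough codewords, since $b^4\ge4N$. The resulting graph $G_0$ has $O(n)$ edges and diameter at most three.

**Faults.** Assign to each pair of nodes the gates whose cells it meets, together with their inputs.

*Proof of (a).* The following three events hold whp.

- The maximum degree of $R$ is at most $\log n$.
- No node has two $R$-edges to hubs. The failure probability is $O(nb^2/n^2)$.
- No two linked cells have two $R$-edges between them. The failure probability is $O(n/n^2)$.

On these events, every hub has a unique degree in $G$. Distinct codewords give hub sets that differ in at least four elements, and a leaf has one hub in place of five. At most one hub adjacency of each node has changed. Hence every cell is a union of stable classes, and the nodes of source gates are singleton classes.

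Suppose that a pair $xy$ between linked cells $X$ and $Y$ has been flipped. By biregularity, $x$ is the only node of $X$ with its number of neighbors in $Y$. So $x$ is a singleton class, and likewise $y$. Consequently, a node in a larger class has exactly its $G_0$-neighbors in each linked cell.

Now suppose that $X_j$ and $X_j'$ consist of singleton classes for all $j$ in a term $I$ of $i$. Distinct nodes of $Y_{i,I}$ have distinct $G_0$-neighborhoods in these cells, so they cannot share a stable class. The two nodes of $X_i$ have distinct $G_0$-neighborhoods in $Y_{i,I}$, so they are separated too. The same holds for $X_i'$. Induction proves (a).

*Proof of (b).* Define a partition $\mathcal P_t$ as follows.

- Hubs and leaves are singletons.
- The cells $X_i,X_i'$ are split into singletons if $i\in\Phi_t$. Otherwise each is one class.
- The cell $Y_{i,I}$ is partitioned by the values $(\alpha_j,\beta_j)$ for $j\in I\cap\Phi_t$, and also by $\sigma$ if $i\in\Phi_t$.

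Each $\mathcal P_{t+1}$ refines $\mathcal P_t$. Every endpoint of an edge of $R$ is a singleton of $\mathcal P_0$, by the definition of faults.

We claim that two distinct nodes in one class of $\mathcal P_{t+1}$ have equally many $G$-neighbors in every class of $\mathcal P_t$. Such nodes meet no edge of $R$, so we may count in $G_0$. They have the same hubs.

If they lie in $Y_{i,I}$, their neighbors in each linked cell either coincide or lie in one class of $\mathcal P_t$.

Otherwise they form $X_i$ or $X_i'$ with $i\notin\Phi_{t+1}$. Each term $I$ of $i$ then contains some $j\notin\Phi_t$. On $Y_{i,I}$, adding 1 to $\alpha_j$ preserves every class of $\mathcal P_t$ and exchanges the two neighborhoods. On a cell $Y_{i',I'}$ with $i\in I'$, adding 1 to both $\alpha_i$ and $\beta_i$ does the same, since it preserves $\sigma$.

This proves the claim. By induction, every class of $\mathcal P_t$ is monochromatic in round $t$, which gives (b).

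*Proof of (c).* Given $w$ gates, let $U$ consist of their cells and the cells of all gates that have one of them as an input. Then $|U|=O(w)$. The number $\xi$ of $R$-edges meeting $U$ is binomial, with mean and variance $O(\lambda w)$.

One edge makes only $O(1)$ gates faulty. So more than $w/8$ faults require $\xi\ge\eta w$, for an absolute constant $\eta>0$. For small $\lambda$, the mean of $\xi$ is at most $\eta w/2$. Chebyshev's inequality then gives probability $O(\lambda/w)$. ∎

### C.2 A Network of Linear Depth

*Proof of Theorem 2.* Put $\lambda_-=1/(32\kappa)$, and let $h$ be the largest integer with $12\kappa3^h\le n$. Take a complete ternary tree of height $h$. A tree vertex $\nu$ at height $k$ has four *layers* $\nu_0,\dots,\nu_3$ of $2^k$ gates each. There are at most $12\cdot3^h$ gates.

For $i=1,2,3$, add the arc $\nu_{i-1}\to\nu_i$. If $\nu$ has an $i$-th child $\mu$, also add

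$$\nu_{i-1}\to\mu_0,\qquad\mu_3\to\nu_i .$$

All arcs respect the order of a depth-first tour. Each layer has at most two incoming and two outgoing arcs. Place a graph from Lemma 2 on each arc.

The first layer of the root consists of sources. Every other gate has a single term, formed by its neighbors along the incoming arcs. This is a gate network in which every gate is true. Apply Proposition 3.

Call a layer *damaged* if more than one eighth of its gates are faulty. Call a leaf of the tree *good* if neither it nor any ancestor has a damaged layer. Let $U_k$ count the damaged layers at height $k$. At most $\sum_k3^kU_k$ leaves are not good, and part (c) gives

$$\mathbb E[3^kU_k]\le4\kappa\lambda\,3^h2^{-k}.$$

The sum therefore has mean at most $3^h/4$. The terms with $k>h/4$ have total mean $o(3^h)$, so their sum is whp $o(3^h)$.

Changing one pair of $R$ affects $O(1)$ layers. It thus changes the sum over $k\le h/4$ by $O(3^{h/4})$. By Efron–Stein, that sum has variance $O(n3^{h/2})=o(3^{2h})$. Hence whp at least $3^h/2$ leaves are good.

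Follow the depth-first tour, but use the arc $\nu_{i-1}\to\nu_i$ to skip each child that has a damaged layer. This gives a directed path $\Lambda_0,\dots,\Lambda_L$ of undamaged layers. It visits all four layers of every good leaf, so $L\ge3^h$.

Take $\Phi_0$ as in part (b). We claim that, for $j\ge1$, at least three quarters of $\Lambda_j$ lies outside $\Phi_{j-1}$. For $j=1$, this holds because $\Lambda_1$ is undamaged and contains no source. If it holds for $j$, Lemma 2 shows that at least seven eighths of $\Lambda_{j+1}$ has an input outside $\Phi_{j-1}$. Each such gate is outside $\Phi_j$ unless it is faulty. This proves the claim.

So some gate $i$ is outside $\Phi_{L-1}$. By (b), the nodes of $X_i$ have equal colors in round $L-1$. By (a), they are eventually separated. Thus $T(G)\ge L=\Omega(n)$. Both noise models satisfy $G\triangle G_0\subseteq R$. ∎

### C.3 Tightness above the Transition

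*Proof of Theorem 3.* The first line of (1) follows from Theorem 2 and the bound $T(G)\le n-1$. The upper bound in the second line is Theorem 1. It remains to prove the lower bound there.

If $\lambda\ge(\log n)/20$, take $G_0$ empty. Two fixed nodes whp have different degrees, so $T(G)\ge1$.

Otherwise put $q=\lfloor\log n/(2\lambda)\rfloor\ge10$ and $p=\lambda/n$. Let $G_0$ consist of $\lfloor n/q\rfloor$ disjoint $q$-node paths and some isolated nodes. The expected number of paths that meet no flipped pair is at least

$$\lfloor n/q\rfloor(1-p)^{qn}\ge n^{1/2-o(1)}.$$

For two paths, the probability that both are untouched is $(1-p)^{-q^2}=1+o(1)$ times the product of the individual probabilities. By Chebyshev's inequality, whp some path is untouched. On that path, the $i$-th and $(i+1)$-st nodes are separated exactly in round $i$, for $i<\lceil q/2\rceil$. Hence $T(G)=\Omega(q)$. ∎

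## D Missing Proofs for Section 6

### D.1 Decoupling

*Proof of Corollary 1.* Suppose that $T(G,x)<L$ and that $(G',x')$ has the same multiset of colors in round $L$. In $G$, every color of round $L-1$ has exactly one extension to round $L$. The same is then true in the disjoint union of $G$ and $G'$, so the partition of the union is stable.

Nodes of the union with equal colors in round $L$ therefore have equal colors in all rounds, and equal outputs under every GNN. This shows that $\Psi$ is well defined on all inputs of depth less than $L$. It also shows that no later round distinguishes $G$ from $G'$. Apply Theorem 1. ∎

### D.2 Components of the Disparity Graph

*Proof of Theorem 4.* Assume the conclusions of Propositions 1 and 2, and let $H$ be the disparity graph. For stable classes $X,Y$, each node of $X$ has $\delta_{XY}|Y|$ neighbors in $Y$ in the graph $H$, where $\delta_{XY}=\delta_{YX}\le1/2$. Singleton classes are therefore isolated in $H$, and all non-isolated nodes are weak.

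No anchor is adjacent to exactly one of two nodes in the same stable class. So every closed set $S$ satisfies

$$\mathcal N_H(a)\triangle\mathcal N_H(b)\subseteq S\quad\text{for all }a,b\in S\text{ in the same stable class.}\tag{2}$$

Let $\mathcal C$ be a component of $H$ with at least one edge. We find two weak nodes such that every closed set $S$ containing them contains $\mathcal C$. Proposition 2 then finishes the proof.

*Case 1: some $a\in\mathcal C$ shares its class with some $a'\notin\mathcal C$.* Let $S$ be closed and contain $a,a'$. Their $H$-neighborhoods are disjoint, so (2) puts both in $S$. Every neighbor of $a$ shares its class with a neighbor of $a'$, which again lies outside $\mathcal C$. Repeating the argument gives $\mathcal C\subseteq S$.

*Case 2: $\mathcal C$ is a union of classes.* Choose classes $X,Y\subseteq\mathcal C$ that maximize $\delta=\delta_{XY}>0$. For independent uniform $a,a'\in X$, each node of $Y$ lies in $\mathcal N_H(a)\triangle\mathcal N_H(a')$ with probability $2\delta(1-\delta)\ge\delta$. That set is empty when $a=a'$. So for some $a\ne a'$, it contains more than $\delta|Y|$ nodes of $Y$. Let $S$ be closed and contain these two nodes.

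Call a class $U\subseteq\mathcal C$ *heavy* if $|S\cap U|>\delta|U|$. By (2), the class $Y$ is heavy. If $U$ is heavy, the maximality of $\delta$ shows that no node is $H$-adjacent to all of $S\cap U$. By (2), every node with an $H$-neighbor in $S\cap U$ then lies in $S$.

Suppose also that $\delta_{UU'}>0$. The set $S\cap U$ has $|S\cap U|\,\delta_{UU'}|U'|$ adjacencies to $U'$, and each node of $U'$ accounts for at most $\delta_{UU'}|U|$ of them. Hence

$$\frac{|S\cap U'|}{|U'|}\ge\frac{|S\cap U|}{|U|}>\delta,$$

and $U'$ is heavy. By connectivity, all classes in $\mathcal C$ are heavy. So $S\cap\mathcal C$ is closed under taking $H$-neighbors, and it equals $\mathcal C$. ∎

### D.3 The Computational Transition

*Proof of Theorem 5(a).* One round of 1-WL, with colors renamed by sorting, has NC circuits. By Theorem 1, $L=O(\log n)$ rounds suffice to compute the stable partition, and we may take $L>T(G)$.

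To test isomorphism, run these rounds on the disjoint union of $G$ and $G'$. Reject if the two color multisets differ. Otherwise the partition of the union is stable, as shown in Appendix D.1. The same pairs of classes are then complemented in both graphs. Hence $G\cong G'$ if and only if their colored disparity graphs are isomorphic.

Compute the components, compare all components of equal size in parallel, and count the copies of each isomorphism type. By Theorem 4, we may reject if $G'$ has a component above the $O(\log n)$ bound, so only components of that size need to be compared.

Colors can be encoded with a linear increase in size. Add a path with one node for each color occurring in the two components, and join each path node to the nodes of its color. Then add one node adjacent to the whole path and one adjacent to its first node. Give these two nodes distinct, largest degrees by attaching leaves. The fact on small graph isomorphism in Appendix A now applies. ∎

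*Proof of Theorem 5(b).* Take a monotone circuit with $q$ vertices, fan-in two, fan-out at most two, and given inputs. Put $w=q^2$, and fix a graph from Lemma 2 with $w'=w$. Its construction gives degrees at most 64. Replace each circuit vertex by a layer of $w$ gates.

- A true input becomes a layer of sources. A false input becomes a layer of gates without terms.
- At an AND vertex, each gate has one term, formed by its expander neighbors in both predecessor layers.
- At an OR vertex, first add an auxiliary layer. Its $j$-th gate has two singleton terms, given by the $j$-th gates of the predecessor layers. Each gate of the main layer has one term, formed by its expander neighbors in the auxiliary layer.

Apply Proposition 3 with $n=\lceil2\kappa q^3\rceil$. The graph $G_0$ is obtained by local replacement and counting, so NC circuits construct it. By (c), some layer is damaged with probability at most $2q\kappa\lambda/w=o(1)$. Assume that no layer is damaged and that the conclusion of (a) holds.

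For a true circuit vertex, all gates of its layer are true, so all their sets $X_i$ are separated.

For a false vertex, we claim that at least three quarters of its layer lies outside $\bigcup_t\Phi_t$, with $\Phi_0$ as in (b). This is clear for inputs. At a false AND vertex, Lemma 2 applied to a false predecessor gives a fraction of at least $7/8-1/8$. At a false OR vertex, the fraction in the auxiliary layer is at least $1-1/4-1/4-1/8\ge1/4$. Lemma 2 again gives $7/8-1/8$ in the main layer. This proves the claim, and by (b) the corresponding sets $X_i$ are never separated.

The stable partition thus reveals the value of the circuit. The assumed NC circuits evaluate every instance correctly with probability at least $3/4-o(1)$ over $R$. Take a majority over polynomially many independent copies of $R$. By a union bound, one fixed choice of these copies works for all instances of size $q$. Monotone circuit value therefore has NC circuits, and so does every problem in P. ∎
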